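# A Short Proof of a Corrected Margin Theorem for Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

McCracken et al. state that logarithmically many random frequencies separate the correct logit of a modular addition network from all the others, with an explicit bound whose denominator is $\log(\pi/\delta)-1$. That statement is false as printed, so it cannot be proved at full strength. We show that it fails for every margin $\delta$, every confidence level and all large moduli, prime or composite. We then give a short proof of the statement with the best possible denominator, which differs from the printed one by at most $2\delta$. The corrected bound holds for every prime modulus and, with one more frequency, for every large modulus. The proof uses Markov's inequality and one comparison of a sum with an integral. The source's corollary, that $O(\log n)$ frequencies give margin $\Omega(\log n)$, holds in full.

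## 1 Introduction

Networks trained to add modulo $n$ often use only a few Fourier frequencies. McCracken, Moisescu-Pareja, Létourneau, Precup and Love [1] explain this by an *approximate Chinese Remainder Theorem* (aCRT): each frequency narrows down the answer, and $O(\log n)$ frequencies together isolate it. Their main quantitative result, [1, Theorem 4.7], says how many random frequencies give a prescribed margin. Its derivation uses a Taylor approximation, a volume estimate in high dimension and Stirling's formula. The approximation errors are not controlled, and they change the answer.

**We give a short proof of the corrected theorem.** An exponential moment reduces the problem to one frequency. For prime $n$, what remains is a single inequality for an average over roots of unity (Lemma 4.2). This gives the printed bound with a new denominator $D(\delta)$ (Theorem 4.3).

**We show that the correction is necessary and optimal.** A counterexample exists already at $n=4$ (Example 3.1). Moreover, $D(\delta)$ is always strictly smaller than the printed denominator, and no larger value works (Proposition 4.4 and Theorem 4.6).

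**We recover the conclusions drawn from the theorem.** For prime or large $n$, the printed hypothesis gives the printed conclusion with $\delta/(1+2\delta)$ in place of $\delta$. The logarithmic margin and the softmax bound hold for every $n$ (Corollary 4.5).

## 2 Related work

Nanda et al. [2] found sparse Fourier structure in transformers trained on modular addition. Morwani et al. [3] proved that maximum-margin networks with quadratic activations use every frequency. The random model of [1] asks what margin is possible with far fewer.

The same question arose earlier for Cayley graphs, since the normalized margin is the spectral gap of a random circulant graph. Alon and Roichman [4] proved that $O(\log n)$ random generators give a constant gap. Landau and Russell [5] gave a simple proof by a tail bound and a union bound. Hermon and Olesker-Taylor [6] found the order of the gap for abelian groups with few generators.

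The closest argument, and the simplest rigorous one we know, is that of Ambainis and Nahimovs [7, §3.2]. They apply Hoeffding's bound to the same cosine sums. It gives the denominator $(1-\delta)^2$, which stays below $1$ and so misses the growth $\log(1/\delta)$ asserted in [1]. Theorem 4.3(b) is their argument and is not new. We keep this standard scheme and replace Hoeffding's estimate by Lemma 4.2.

The Bessel-function exponent below is also not new. It is the Gilbert-type exponent for codes over the unit circle, studied by Wyner [8] and Piret [9]. The monotonicity of Fourier coefficients used in Lemma 4.2 is classical. Our converse follows the usual second-moment argument for random linear codes (see [10]), with a standard smoothing kernel added to obtain pairwise independence.

## 3 Background

**The logit model.** Fix $n\ge2$ and frequencies $f_1,\dots,f_m$. On input $(i,j)$, the logit of class $k$ is
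$$h(k)=\sum_{\ell=1}^m\cos\frac{2\pi f_\ell(k-i-j)}{n}.$$
The offsets $d$ and $-d$ from the correct class give the same logit. Hence the margin is
$$\Delta=\min_{k\not\equiv i+j}\big(h(i+j)-h(k)\big)=\min_{1\le d\le n/2}S_d,\qquad S_d=\sum_{\ell=1}^m\Big(1-\cos\frac{2\pi f_\ell d}{n}\Big).$$

**Sampling conventions.** The main text of [1] draws frequencies uniformly from $\{1,\dots,\lfloor n/2\rfloor\}$, and its appendix draws them from $\{1,\dots,n-1\}$. It also calls them distinct. Everything below holds for either range, with or without replacement. In the latter case $m$ is at most the size of the range. We write $f$ for a single draw.

**The printed claim.** Let $0<\delta,\rho<1$. All logarithms are natural. Put
$$L=2\log n-2\log(2-2\rho),\qquad D_0(\delta)=\log(\pi/\delta)-1.$$
Theorem 4.7 of [1] asserts that
$$m>L/D_0(\delta)\quad\Longrightarrow\quad\Pr[\Delta>\delta m]\ge\rho.$$

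**Example 3.1 (The printed claim is false).** Take $n=4$, $m=1$, $\rho=3/4$ and $\delta=1/100$. Then $L=\log 64$ and $D_0(\delta)>\log100$, so the hypothesis holds. With probability at least $1/3$ we draw $f_1=2$, and then $S_2=0$. So the success probability is at most $2/3<\rho$.

## 4 Theoretical results

### 4.1 A one-frequency toolkit

**Definition 4.1 (The corrected denominator).** For $\lambda\ge0$ let
$$g_\lambda(x)=e^{-\lambda(1-\cos2\pi x)},\qquad B(\lambda)=\int_0^1g_\lambda(x)\,dx,$$
so that $B(\lambda)=e^{-\lambda}I_0(\lambda)$ in Bessel notation. Define $D(\delta)$ by
$$e^{-D(\delta)/2}=\min_{\lambda\ge0}e^{\lambda\delta}B(\lambda).$$

The function being minimized equals $1$ at $\lambda=0$ and has slope $\delta-1<0$ there. It tends to infinity because $1-\cos2\pi x\le\delta/2$ on an interval. So the minimum is attained and $D(\delta)>0$.

**Lemma 4.2 (Nonzero grid points do no worse than the circle).** *For every integer $q\ge2$ and every $\lambda\ge0$,*
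$$\frac1{q-1}\sum_{a=1}^{q-1}g_\lambda(a/q)\le B(\lambda).$$

### 4.2 How many frequencies suffice?

**Theorem 4.3.** *Let $0<\delta,\rho<1$. Then $\Pr[\Delta>\delta m]\ge\rho$ in each of the following cases:*

*(a) $n$ is prime and $m>L/D(\delta)$;*

*(b) $n\ge2$ is arbitrary and $m>L/(1-\delta)^2$;*

*(c) $n\ge n_0(\delta,\rho)$ is arbitrary and $m>1+L/D(\delta)$.*

Appendix A proves the lemma and the theorem, and uses nothing from the other appendices. The next result compares the two denominators.

**Proposition 4.4.** *For every $0<\delta<1$,*
$$D_0(\delta)-2\log(1+\delta)\le D(\delta)<D_0(\delta).$$

**Corollary 4.5.**

*(i) Suppose the printed hypothesis $m>L/D_0(\delta)$ holds, and $n$ is prime or sufficiently large in terms of $\delta,\rho$. Then $\Delta>\frac{\delta}{1+2\delta}\,m$ with probability at least $\rho$.*

*(ii) Let $n\ge2$ and $m\ge16\log n$. With probability at least $1-1/n$, the margin exceeds $8\log n$ and the incorrect classes have total softmax mass below $n^{-7}$.*

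Part (ii) is an explicit form of [1, Corollary 4.8]. See Appendix B for the proofs.

### 4.3 Can fewer frequencies work?

**Theorem 4.6.** *Fix $0<\delta<1$ and $0<c<2/D(\delta)$. If $n\to\infty$ and $1\le m\le c\log n$, then $\Pr[\Delta>\delta m]\to0$.*

See Appendix C for the proof. Thus no denominator larger than $D(\delta)$ works in Theorem 4.3(a) or (c).

In particular, fix any $\delta$ and $\rho$. The least $m$ allowed by the printed claim is $(2/D_0(\delta)+o(1))\log n$, and $2/D_0(\delta)<2/D(\delta)$. For this $m$ the success probability tends to **zero**. Restricting the printed claim to prime moduli, large moduli or small $\delta$ therefore does not rescue it.

## 5 Discussion and Conclusion

The derivation in [1] departs from the model in two places. First, it treats $f/n$ as a continuous variable. This overlooks offsets of small additive order, as in Example 3.1.

Second, it replaces $1-\cos2\pi x$ by $2\pi^2\|x\|^2$, where $\|x\|$ is the distance to the nearest integer. The quadratic is the larger of the two, so this overestimates the margin. For prime $n$, the printed bound is valid for the quadratic substitute (Remark A.1).

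The qualitative message of [1] survives. For every fixed $\delta$, the threshold number of random frequencies is $(2/D(\delta)+o(1))\log n$, however $n$ factors.

### 5.1 Limitations and future work

We prove a corrected theorem, not the printed one. We have not optimized $n_0$; for small composite moduli one should use Theorem 4.3(b) or inequality (5) below. Our results concern random frequencies of equal amplitude, and do not show that training produces them. We do not address the separate result of [1] on approximate cosets.

## Appendix A. Proofs of Lemma 4.2 and Theorem 4.3

**Proof of Lemma 4.2.** Expand $g_\lambda(x)=e^{-2\lambda}e^{\lambda(1+\cos2\pi x)}$ using
$$(1+\cos2\pi x)^r=2^{-r}\sum_{|k|\le r}\binom{2r}{r+k}e^{2\pi ikx}.$$
Binomial coefficients decrease away from the middle. So the Fourier coefficients of $g_\lambda$ satisfy $c_{-k}=c_k$ and $B(\lambda)=c_0\ge c_1\ge\dots\ge0$. In particular, $q\,c_{tq}\le c_{(t-1)q+1}+\dots+c_{tq}$ for $t\ge1$. Hence
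$$\sum_{a=0}^{q-1}g_\lambda(a/q)=qc_0+2q\sum_{t\ge1}c_{tq}\le qc_0+2\sum_{k\ge1}c_k=(q-1)c_0+g_\lambda(0).$$
Subtract $g_\lambda(0)$. ∎

**Proof of Theorem 4.3.** For every offset $d$ and every $\lambda\ge0$, Markov's inequality gives
$$\Pr[S_d\le\delta m]\le e^{\lambda\delta m}\,\mathbb E\prod_{\ell=1}^m g_\lambda(f_\ell d/n)\le\big(e^{\lambda\delta}\,\mathbb E\,g_\lambda(fd/n)\big)^m.\tag{1}$$
For independent draws the last step is an equality. For distinct draws it is Maclaurin's inequality: the average product of $m$ distinct entries of a nonnegative list is at most the $m$-th power of the list's mean. Also, for any $T>0$,
$$m>L/T\iff\tfrac n2e^{-mT/2}<1-\rho.\tag{2}$$
Write $D=D(\delta)$, and let $\lambda_*$ be a minimizer in Definition 4.1.

*(a)* Give $f$ a random sign, which does not change $g_\lambda(fd/n)$. Since $n$ is prime, $\pm fd$ is uniform on the nonzero residues. By Lemma 4.2, (1) with $\lambda=\lambda_*$ is at most $e^{-mD/2}$. Sum over the at most $n/2$ offsets and apply (2).

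*(b)* Let $q=n/\gcd(n,d)\ge2$. For any $n$, the variable $\pm f$ gives mass at least $1/n$ to each nonzero residue. Since $g_\lambda$ is largest at $0$,
$$\mathbb E\,g_\lambda(fd/n)\le\frac1n\sum_{b=0}^{n-1}g_\lambda(bd/n)=\frac1q\sum_{a=0}^{q-1}g_\lambda(a/q).\tag{3}$$
The numbers $\cos(2\pi a/q)$ have mean zero, and $e^{\lambda y}\le\cosh\lambda+y\sinh\lambda$ on $[-1,1]$. So (3) is at most $e^{-\lambda}\cosh\lambda\le e^{-\lambda+\lambda^2/2}$. Taking $\lambda=1-\delta$ in (1) gives
$$\Pr[S_d\le\delta m]\le e^{-m(1-\delta)^2/2}.\tag{4}$$
Sum over the offsets and apply (2).

*(c)* The fraction $d/n$ has reduced denominator $q$, so at most $m^4$ offsets have $q\le m^2$. Use (4) for these. For the others, Lemma 4.2 bounds (3) at $\lambda_*$ by $B+m^{-2}\le Be^{1/(Bm^2)}$, where $B=B(\lambda_*)$. Therefore, for all $n$ and $m$,
$$\Pr[\Delta\le\delta m]\le\tfrac n2e^{-mD/2}\,e^{1/(Bm)}+m^4e^{-m(1-\delta)^2/2}.\tag{5}$$
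By (2) applied to $m-1$, the right side is at most
$$(1-\rho)\,e^{-D/2+1/(Bm)}+m^4e^{-m(1-\delta)^2/2}.$$
This is below $1-\rho$ once $m$ is large in terms of $\delta,\rho$. That holds for all large $n$, because $m>L/D$. ∎

**Remark A.1 (The origin of the printed constant).** Replace $S_d$ by $2\pi^2\sum_\ell\|f_\ell d/n\|^2$. Then $g_\lambda$ becomes $e^{-2\pi^2\lambda\|x\|^2}$, which is at most $\sum_{t\in\mathbb Z}e^{-2\pi^2\lambda(x+t)^2}$. The latter function has Fourier coefficients $(2\pi\lambda)^{-1/2}e^{-k^2/(2\lambda)}$, so the proof of Lemma 4.2 applies to it. For prime $n$, the proof of (a) with $\lambda=1/(2\delta)$ then bounds the failure probability by $\frac n2(e\delta/\pi)^{m/2}$. By (2), this is exactly the printed bound.

## Appendix B. Proofs of Proposition 4.4 and Corollary 4.5

**Proof of Proposition 4.4.** We use
$$B(\lambda)=\frac2\pi\int_0^{\pi/2}e^{-2\lambda\sin^2t}\,dt=\frac2\pi\int_0^1\frac{e^{-2\lambda s^2}}{\sqrt{1-s^2}}\,ds.$$

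*Lower bound.* The power series of $\arcsin$ has nonnegative coefficients, so on $[0,1]$
$$\arcsin s\le s+(\tfrac\pi2-1)s^3\le s+\tfrac23s^3.$$
Substitute $t=s+\frac23s^3$ in the first integral. On its range, $s\le1$ and $\sin t\ge s$. With $\lambda=1/(2\delta)$ we get
$$e^{-D(\delta)/2}\le\sqrt e\cdot\frac2\pi\int_0^\infty(1+2s^2)e^{-s^2/\delta}\,ds=(1+\delta)\sqrt{e\delta/\pi}.$$
Since $\sqrt{e\delta/\pi}=e^{-D_0(\delta)/2}$, this is the lower bound.

*Upper bound.* The minimum in Definition 4.1 is attained, so it suffices to show $e^{\lambda\delta}B(\lambda)>\sqrt{e\delta/\pi}$ for each $\lambda\ge0$.

If $\lambda\le1/2$, Jensen's inequality gives $B(\lambda)\ge e^{-\lambda}$. Hence
$$e^{\lambda\delta}B(\lambda)\ge e^{(\delta-1)/2}\ge\sqrt\delta>\sqrt{e\delta/\pi}.$$

If $\lambda\ge1/2$, then
$$\begin{aligned}\frac\pi2\Big(B(\lambda)-\frac1{\sqrt{2\pi\lambda}}\Big)&=\int_0^1e^{-2\lambda s^2}\Big(\frac1{\sqrt{1-s^2}}-1\Big)ds-\int_1^\infty e^{-2\lambda s^2}ds\\&\ge e^{-2\lambda}\Big(\frac\pi2-1-\frac1{4\lambda}\Big)>0.\end{aligned}$$
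Using $e^y\ge ey$ with $y=2\lambda\delta$, we get $e^{\lambda\delta}B(\lambda)>e^{\lambda\delta}/\sqrt{2\pi\lambda}\ge\sqrt{e\delta/\pi}$. ∎

**Proof of Corollary 4.5.** (i) Put $\delta'=\delta/(1+2\delta)$. Since $(1+3\delta)^2<(1+2\delta)^3$, we have $\delta'(1+\delta')^2<\delta$. Proposition 4.4 then gives $D(\delta')>D_0(\delta)$. Thus $m>L/D(\delta')$, and $m>1+L/D(\delta')$ for large $n$. Apply Theorem 4.3(a) or (c) to $\delta'$.

(ii) Take $\delta=1/2$ and $\rho=1-1/n$, so that $L<4\log n$. Theorem 4.3(b) gives $\Delta>m/2\ge8\log n$ with probability at least $\rho$. The incorrect softmax mass is then at most $(n-1)e^{-\Delta}<n^{-7}$. ∎

## Appendix C. Proof of Theorem 4.6

We use two classical results. Chebyshev's estimate says that the number of primes up to $x$ has order $x/\log x$. Cramér's theorem [11] says that for bounded i.i.d. variables $X_\ell$ and $\operatorname{ess\,inf}X_1<a<\mathbb EX_1$,
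$$\lim_{m\to\infty}\Pr[X_1+\dots+X_m\le am]^{1/m}=\inf_{\lambda\ge0}e^{\lambda a}\,\mathbb Ee^{-\lambda X_1}.$$

Independent draws are distinct with probability $1-O(m^2/n)=1-o(1)$. So it suffices to treat independent draws.

The function $D$ is a finite supremum of affine functions on $(0,1)$, and is therefore continuous. Choose $0<\delta'<\delta$ and $T$ with $D(\delta')<T<2/c$. Let $p_m$ be the measure of
$$A=\Big\{y\in(\mathbb R/\mathbb Z)^m:\ \sum_\ell(1-\cos2\pi y_\ell)\le\delta'm\Big\}.$$
Every $p_m$ is positive. By Cramér's theorem, there is thus $\kappa>0$ with $p_m\ge\kappa e^{-mT/2}$ for all $m\ge1$.

**Passing to the circle.** Let $x_1,\dots,x_m$ be independent and uniform on $(0,1)$. Generate the frequencies as $f_\ell=\lceil2\lfloor n/2\rfloor\,\|x_\ell\|\rceil$ or $f_\ell=\lceil(n-1)x_\ell\rceil$, according to the range. Then $f_\ell/n$ is within $1/n$ of $\|x_\ell\|$ or of $x_\ell$, respectively. In both cases
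$$\big|\cos(2\pi f_\ell d/n)-\cos(2\pi dx_\ell)\big|\le2\pi d/n.\tag{6}$$

**Making offsets pairwise independent.** Let $P$ be the set of primes in $(\sqrt n,\ n/\log n]$, so $|P|=n^{1-o(1)}$. Put $K=\lfloor\sqrt n\rfloor$. For $d\in P$ and $\ell\le m$, take further independent variables $U_{d,\ell}\in[-\frac12,\frac12]$ with density proportional to $\cos^{2K}(\pi u)$. This density has no Fourier coefficients beyond order $K$. It concentrates at $0$, so $\mathbb E|U_{d,\ell}|\to0$. Set
$$Y_d=(dx_\ell+U_{d,\ell})_{\ell\le m}\in(\mathbb R/\mathbb Z)^m.$$
Conditionally on $U_d=(U_{d,\ell})_\ell$, the vector $Y_d$ is uniform. So $Y_d$ is uniform and independent of $U_d$.

For distinct $d,d'\in P$ and integers $(k,k')\ne(0,0)$, we claim that
$$\mathbb E\,e^{2\pi i(kY_{d,\ell}+k'Y_{d',\ell})}=0.$$
If $kd+k'd'\ne0$, averaging over $x_\ell$ gives zero. Otherwise $k$ is a nonzero multiple of $d'>K$, and averaging over $U_{d,\ell}$ gives zero. Different values of $\ell$ are independent, so the vectors $Y_d$ are pairwise independent.

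**Finding a bad offset.** Call $d\in P$ a *hit* if $Y_d\in A$. The expected number of hits is
$$\mu=|P|\,p_m\ge n^{1-cT/2-o(1)}\to\infty.$$
By pairwise independence the variance is at most $\mu$. So there are more than $\mu/2$ hits with probability $1-o(1)$.

Put $\varepsilon=(\delta-\delta')/(4\pi)$, and call $d$ *noisy* if $\sum_\ell|U_{d,\ell}|>\varepsilon m$. By Markov's inequality this has probability $o(1)$, and it is independent of $d$ being a hit. The expected number of noisy hits is therefore $o(\mu)$. So there are fewer than $\mu/2$ of them with probability $1-o(1)$.

Hence, with probability $1-o(1)$, some hit $d$ is not noisy. For large $n$ we have $d\le n/2$, and (6) gives
$$\Delta\le S_d\le\delta'm+2\pi\varepsilon m+\frac{2\pi m}{\log n}\le\delta m.\qquad∎$$
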